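# Lipschitzian Error Bounds for Composite Equations without an Error Bound for the Outer Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an equation $\Phi(H(x))=0$ with locally Lipschitz mappings between Euclidean spaces. Fischer, Izmailov and Jelitte characterized its local Lipschitzian error bound by a subtransversality condition involving $\Phi^{-1}(0)$, assuming that $\|\Phi\|$ itself provides an error bound. We remove this assumption. The error bound holds if and only if some member of an explicit one-parameter family of enlargements of $\Phi^{-1}(0)$ satisfies the subtransversality condition and creates no new solutions nearby. We then characterize the mappings $\Phi$ for which a single enlargement, called a hull, serves all inner mappings and all closed constraint sets. If $\|\Phi\|$ is comparable to the distance from a smooth mapping to a convex polyhedron, a hull is given by a least-squares equation with frozen Jacobian. For this class, a normal qualification condition reduces the error bound to the local equality of two solution sets. Among closed cones, only the convex polyhedral ones yield a hull for every smooth mapping. We apply the results to the duality gap residual of complementarity systems over polyhedral cones, over closed convex cones at the vertex, and over the semidefinite cone under strict complementarity.

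**Keywords:** Lipschitzian error bound; nonsmooth composite equation; subtransversality; metric subregularity; normal qualification condition; cone complementarity system

**AMS classification:** 49J52; 49J53; 90C33

## 1. Introduction

Following [1], a function $f:\mathbb R^n\to[0,\infty)$ *provides a local $X$-error bound* at $u^*\in f^{-1}(0)\cap X$ if there is $c>0$ such that
$$\operatorname{dist}[u,f^{-1}(0)\cap X]\le c\,f(u)\qquad\text{for all }u\in X\text{ near }u^*.$$
The letter $X$ is omitted when $X=\mathbb R^n$. We study this property for the residual of the system
$$\Phi(H(x))=0,\qquad x\in X,\tag{1}$$
where $H:\mathbb R^p\to\mathbb R^m$ and $\Phi:\mathbb R^m\to\mathbb R^q$ are locally Lipschitz continuous and $X$ is closed.

For $X=\mathbb R^p$, Fischer, Izmailov and Jelitte [1, Theorem 4.1] compare five properties of (1) at a solution $x^*$. Two are error bounds for the equation, with and without slack variables. The other three involve $\Phi$ only through its zero set, and one of them is the subtransversality of $\operatorname{gph}H$ and $\mathbb R^p\times\Phi^{-1}(0)$. All five are equivalent if $\|\Phi\|$ provides a local error bound at $H(x^*)$. This assumption fails for many smooth outer mappings, and for the duality gap residual at degenerate complementary pairs. The composite equation may have an error bound nevertheless.

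Other chain rules, such as those in [2,3], also take the estimate from the outer function, and they assume a surjective inner derivative. The slope criteria in [4,5] and the exact subdifferential criterion for lower-$C^1$ functions in [6] treat the residual as a whole. The conditions in [7,8] concern smooth inner mappings, and the characterizations in [9,10] require strict (semi)differentiability relative to the solution set.

Our approach keeps $H$ and enlarges $\Phi^{-1}(0)$. It gives the following results.

* For arbitrary locally Lipschitz $\Phi$ and $H$, the equivalence of the five properties is restored by a family of enlargements depending only on $\Phi$, together with the requirement that no new solutions appear (Theorem 4.1).
* One enlargement serves all $H$ and $X$ exactly when the blow-up limits of $\|\Phi\|$ satisfy a condition on their zeros (Theorems 2.4 and 4.1). This condition follows from the assumption of [1], but it also holds for every $C^1$ mapping $\Phi$.
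* For outer mappings describing smooth equations and inequalities, such an enlargement is explicit and Clarke regular, with no constraint qualification (Theorem 3.1). Convex polyhedral cones cannot be replaced here by any other closed cone (Theorem 3.2).

Several ingredients are classical. The family of enlargements consists of Ekeland points [11], whose use for error bounds goes back to Ioffe [12]. Rescaling a function by the distance to its zero set is the idea behind the criteria in [10,13]. The proof of Theorem 3.1 combines Hoffman's lemma [14] with the Lyusternik–Graves iteration. For equations without inequalities, the set obtained there is the Lyapunov–Schmidt manifold; see [9,15] for closely related results on smooth equations.

Section 2 introduces the enlargements and settles when a single one suffices. Section 3 computes it for smooth constraint systems. The main theorem is in Section 4, and Section 5 treats complementarity systems.

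Throughout, $\mathbb B$ is the closed Euclidean unit ball and $P_C$ is the projection onto a closed convex set $C$. The symbols $T$, $N$ and $\partial$ denote the tangent cone, the limiting normal cone and the limiting subdifferential, as in [16].

## 2. Hulls of the Zero Set of a Lipschitzian Function

In this section and the next, $f:\mathbb R^m\to[0,\infty)$ is locally Lipschitz continuous, and
$$D:=f^{-1}(0),\qquad \sigma^*\in D,\qquad d(\sigma):=\operatorname{dist}[\sigma,D].$$
If $\ell$ is a Lipschitz constant of $f$ near $\sigma^*$, then $f\le\ell d$ near $\sigma^*$. An *enlargement* is a closed set that contains all points of $D$ near $\sigma^*$. For $\kappa>0$, put
$$E_\kappa:=\{e\in\mathbb R^m\mid f(e)\le f(\sigma)+\|\sigma-e\|/\kappa\ \ \forall\sigma\in\mathbb R^m\}.\tag{2}$$
The next lemma is a finite-dimensional form of Ekeland's principle.

**Lemma 2.1.** *The set $E_\kappa$ is an enlargement, and*
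$$\operatorname{dist}[\sigma,E_\kappa]\le\kappa f(\sigma)\quad\forall\sigma\in\mathbb R^m,\qquad f(e)\le d(e)/\kappa\quad\forall e\in E_\kappa.$$

*Proof.* The set is closed and contains $D$. Given $\sigma$, let $e$ minimize the coercive function $f+\|\cdot-\sigma\|/\kappa$. Comparison with the value at $\sigma$ gives $\|e-\sigma\|\le\kappa f(\sigma)$, and the triangle inequality gives $e\in E_\kappa$. For the second estimate, insert into (2) a point of $D$ nearest to $e$. □

**Definition 2.2.** An enlargement $E$ is a *hull* for $f$ at $\sigma^*$ if, for every sequence $\sigma^k\to\sigma^*$ outside $D$,
$$f(\sigma^k)=o(d(\sigma^k))\quad\Longleftrightarrow\quad\operatorname{dist}[\sigma^k,E]=o(d(\sigma^k)).\tag{3}$$

In particular, $D$ itself is a hull if and only if $f$ provides a local error bound at $\sigma^*$. To recognize other hulls, we use the following two conditions:
$$\exists\kappa>0:\quad\operatorname{dist}[\sigma,E]\le\kappa f(\sigma)\quad\text{for all }\sigma\text{ near }\sigma^*,\tag{4}$$
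$$\forall\varepsilon>0:\quad f(e)\le\varepsilon\,d(e)\quad\text{for all }e\in E\text{ sufficiently near }\sigma^*.\tag{5}$$

**Lemma 2.3.** *For a closed set $E$, condition (5) yields the implication "$\Leftarrow$" in (3). If (4) holds as well, then $E$ is a hull.*

*Proof.* Let $e^k\in E$ satisfy $\|\sigma^k-e^k\|=o(d(\sigma^k))$. Then $e^k\to\sigma^*$, and $d(e^k)\le2d(\sigma^k)$ for large $k$. By (5),
$$f(\sigma^k)\le\ell\|\sigma^k-e^k\|+f(e^k)=o(d(\sigma^k)).$$
Condition (4) shows that $E$ is an enlargement, and it gives "$\Rightarrow$". □

We call $g:\mathbb R^m\to[0,\infty)$ a *tangent function* if it is the locally uniform limit of functions
$$w\mapsto\frac{f(\sigma^k+d(\sigma^k)w)}{d(\sigma^k)},\qquad\sigma^k\to\sigma^*,\quad\sigma^k\notin D.$$
On any fixed ball, these functions are eventually $\ell$-Lipschitz, with value at most $\ell$ at the origin. By the Arzelà–Ascoli theorem, every such sequence $\{\sigma^k\}$ has a subsequence that generates a tangent function.

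**Theorem 2.4.** *The following statements are equivalent:*

*(a) There is a hull for $f$ at $\sigma^*$.*

*(b) For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that each tangent function $g$ with $g(0)\le\delta$ has a zero in $\varepsilon\mathbb B$.*

*If there is $\kappa_0>0$ such that each tangent function $g$ has a zero in $\kappa_0g(0)\mathbb B$, then $E_\kappa$ is a hull for every $\kappa>\kappa_0$.*

*Proof.* (a)⇒(b): Let $E$ be a hull and fix $\varepsilon\in(0,1)$. There is $\delta>0$ such that
$$\sigma\notin D,\quad\|\sigma-\sigma^*\|\le\delta,\quad f(\sigma)\le2\delta d(\sigma)\quad\Longrightarrow\quad\operatorname{dist}[\sigma,E]\le\varepsilon d(\sigma),$$
since otherwise some sequence would violate (3).

Let $\{\sigma^k\}$ generate a tangent function $g$ with $g(0)\le\delta$. For large $k$ we find points $e^k=\sigma^k+d(\sigma^k)w^k\in E$ with $\|w^k\|\le\varepsilon$. They lie outside $D$ and converge to $\sigma^*$. Applying (3) to them gives $f(e^k)=o(d(e^k))=o(d(\sigma^k))$. Hence every cluster point of $\{w^k\}$ is a zero of $g$.

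(b)⇒(a): For each integer $j\ge2$, let $\delta_j$ correspond to $\varepsilon=1/j$, and put
$$A_j:=\{\sigma\notin D\mid f(\sigma)\le\delta_jd(\sigma)\}.$$
For $\sigma\in A_j$, choose a minimizer $\pi_j(\sigma)$ of $f$ on $\sigma+(d(\sigma)/j)\mathbb B$. For fixed $j$,
$$f(\pi_j(\sigma))=o(d(\sigma))\qquad\text{as }\sigma\to\sigma^*\text{ in }A_j.\tag{6}$$
Indeed, a sequence violating (6) would produce a tangent function that satisfies $g(0)\le\delta_j$ and is positive on $(1/j)\mathbb B$.

Choose $r_j>0$ such that $f(\pi_j(\sigma))\le d(\sigma)/j$ on $A_j':=A_j\cap(\sigma^*+r_j\mathbb B)$, and define
$$E:=\operatorname{cl}\Big(D\cup\bigcup_{j\ge2}\pi_j(A_j')\Big).$$
If $f(\sigma^k)=o(d(\sigma^k))$, then for each $j$ we eventually have $\sigma^k\in A_j'$, and so $\operatorname{dist}[\sigma^k,E]\le d(\sigma^k)/j$. This proves "$\Rightarrow$" in (3).

It remains to verify (5). By continuity, it suffices to consider points $e^k=\pi_{j_k}(\sigma^k)\to\sigma^*$ with $\sigma^k\in A'_{j_k}$. From
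$$\|e^k-\sigma^k\|\le d(\sigma^k)/2\le\|\sigma^k-\sigma^*\|/2$$
we get $\sigma^k\to\sigma^*$ and $d(e^k)\ge d(\sigma^k)/2$. Every subsequence has a further subsequence on which $j_k$ is constant or tends to infinity. We use (6) in the first case and the choice of $r_j$ in the second, and obtain $f(e^k)=o(d(e^k))$. Thus (5) holds, and Lemma 2.3 gives "$\Leftarrow$" in (3).

For the last assertion, let a sequence in $E_\kappa\setminus D$ generate $g$. By (2), $g(0)\le g(w)+\|w\|/\kappa$ for all $w$. Inserting a zero $w\in\kappa_0g(0)\mathbb B$ gives $g(0)=0$. So $E_\kappa$ satisfies (5), and it satisfies (4) by Lemma 2.1. □

The theorem asks for an error bound only from the tangent functions, and only a qualitative one. Recall from [10] that $f$ is *strictly semidifferentiable with respect to $D$* at $\sigma^*$ if, for every $w$, the quotient $f(z+tw')/t$ has a limit $f'(\sigma^*;w)$ as $z\to\sigma^*$ in $D$, $t\searrow0$ and $w'\to w$. This holds for $f=\|\Phi\|$ whenever $\Phi$ is $C^1$.

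**Proposition 2.5.** *(a) If $f$ is strictly semidifferentiable with respect to $D$ at $\sigma^*$, then it has a hull there.*

*(b) If $E_i$ is a hull for $f_i$ at $\sigma_i^*$, $i=1,2$, then $E_1\times E_2$ is a hull for $f(\sigma_1,\sigma_2):=\|(f_1(\sigma_1),f_2(\sigma_2))\|$ at $(\sigma_1^*,\sigma_2^*)$.*

*Proof.* (a) Write $\sigma^k=z^k+d(\sigma^k)v^k$ with $z^k\in D$ and $\|v^k\|=1$. This shows that each tangent function equals $f'(\sigma^*;v+\cdot)$ for some unit vector $v$. The function $f'(\sigma^*;\cdot)$ is $\ell$-Lipschitz. It is therefore bounded away from zero on the compact set of unit vectors at distance at least $\varepsilon$ from its zeros. Hence Theorem 2.4(b) holds.

(b) We have to show for each $i$ that $f_i(\sigma_i^k)=o(d(\sigma^k))$ if and only if $\operatorname{dist}[\sigma_i^k,E_i]=o(d(\sigma^k))$. By passing to subsequences, we may assume that $\operatorname{dist}[\sigma_i^k,f_i^{-1}(0)]/d(\sigma^k)$ converges. If the limit is zero, both relations hold. If it is positive, their equivalence is (3) for $f_i$. □

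## 3. Hulls for Smooth Constraint Systems

We now consider a function $f$ that measures the violation of a system $G(\sigma)\in C$. This means that, for some $c>0$,
$$c^{-1}\operatorname{dist}[G(\sigma),C]\le f(\sigma)\le c\operatorname{dist}[G(\sigma),C]\qquad\text{for all }\sigma\text{ near }\sigma^*.\tag{7}$$
We need Hoffman's lemma [14]: for each matrix $M$ there is $\kappa>0$ such that
$$\operatorname{dist}[u,\{w\mid Mw\le b\}]\le\kappa\|\max\{0,Mu-b\}\|$$
for all $u$, and all $b$ for which the system $Mw\le b$ is solvable.

**Theorem 3.1.** *Let $C\subset\mathbb R^r$ be a convex polyhedron. Let $G:\mathbb R^m\to\mathbb R^r$ be continuous, and strictly differentiable at $\sigma^*$ with $J:=G'(\sigma^*)$. If (7) holds, then*
$$E:=\{\sigma\mid J^\top(G(\sigma)-P_C(G(\sigma)))=0\}\tag{8}$$
*satisfies (4) and (5), and hence is a hull for $f$ at $\sigma^*$. Moreover, $E$ is Clarke regular at $\sigma^*$, and*
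$$N_E(\sigma^*)=J^\top N_C(G(\sigma^*)).\tag{9}$$

*Proof.* *Step 1: a linear estimate.* Put
$$Z:=\{z\mid J^\top(z-P_C(z))=0\},\qquad Q:=C+\operatorname{im}J.$$
Then $Z$ is closed, $C\subset Z$ and $E=G^{-1}(Z)$. The convex polyhedron $Q$ is invariant under translations by $\operatorname{im}J$, so
$$P_Q(z+Jw)=P_Q(z)+Jw,\qquad J^\top(z-P_Q(z))=0.\tag{10}$$
We claim that
$$z\in Z\quad\Longleftrightarrow\quad P_Q(z)\in C.\tag{11}$$
If $P_Q(z)\in C$, then $P_C(z)=P_Q(z)$, and (10) gives $z\in Z$. If $z\in Z$, then $z-P_C(z)$ is normal to $C$ at $P_C(z)$ and orthogonal to $\operatorname{im}J$. It is thus normal to $Q$ at that point, and $P_Q(z)=P_C(z)\in C$.

For every $z$, the system $P_Q(z)+Jw\in C$ is solvable in $w$. By Hoffman's lemma, it has a solution with $\|w\|\le\kappa\operatorname{dist}[P_Q(z),C]$, where $\kappa>0$ depends only on $J$ and $C$. Since $P_Q$ is nonexpansive, (11) gives $\operatorname{dist}[P_Q(z),C]\le\operatorname{dist}[z,Z]$. Using (10) and (11) again, we obtain
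$$\forall z\ \exists w:\qquad z+Jw\in Z,\qquad\|w\|\le\kappa\operatorname{dist}[z,Z].\tag{12}$$

*Step 2: proof of (4).* Put $\psi(\sigma):=\operatorname{dist}[G(\sigma),Z]$. Choose $\rho>0$ such that
$$\|G(\sigma')-G(\sigma)-J(\sigma'-\sigma)\|\le\frac{\|\sigma'-\sigma\|}{2\kappa}\qquad\forall\sigma,\sigma'\in\sigma^*+\rho\mathbb B.$$
Every $\sigma^0$ near $\sigma^*$ satisfies $\|\sigma^0-\sigma^*\|+2\kappa\psi(\sigma^0)\le\rho$. Starting from such a point, define $\sigma^{j+1}:=\sigma^j+w^j$, with $w^j$ given by (12) for $z=G(\sigma^j)$. By induction, the iterates stay in $\sigma^*+\rho\mathbb B$ and satisfy
$$\psi(\sigma^{j+1})\le\frac{\|w^j\|}{2\kappa}\le\frac{\psi(\sigma^j)}2.$$
They converge to a point of $E$ within distance $2\kappa\psi(\sigma^0)$ of $\sigma^0$. Hence, near $\sigma^*$,
$$\operatorname{dist}[\sigma,E]\le2\kappa\psi(\sigma)\le2\kappa\operatorname{dist}[G(\sigma),C].\tag{13}$$
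Together with (7), this is (4).

*Step 3: proof of (5).* Let $e\in E$ be near $\sigma^*$, let $\bar\sigma\in D$ be nearest to $e$, and put $\lambda:=G(e)-P_C(G(e))$. We have $G(\bar\sigma)\in C$ and $J^\top\lambda=0$. Therefore,
$$\|\lambda\|^2\le\lambda^\top(G(e)-G(\bar\sigma))=\lambda^\top\big(G(e)-G(\bar\sigma)-J(e-\bar\sigma)\big).$$
By strict differentiability, $\|\lambda\|=o(d(e))$ as $e\to\sigma^*$. Now (7) gives (5).

*Step 4: the normal cone.* Put $W:=\{w\mid Jw\in T_C(G(\sigma^*))\}$. By (5) and (7), $\operatorname{dist}[G(e),C]=o(\|e-\sigma^*\|)$ on $E$. This gives $T_E(\sigma^*)\subset W$.

Conversely, let $w\in W$. Near $G(\sigma^*)$, the polyhedron $C$ coincides with $G(\sigma^*)+T_C(G(\sigma^*))$. For $e\in E$ near $\sigma^*$, the point $P_Q(G(e))$ lies in $C$ and is near $G(\sigma^*)$. Hence $P_Q(G(e))+tJw\in C$ for all small $t>0$, uniformly in such $e$. By (10) and (11), this means $G(e)+tJw\in Z$. Strict differentiability and the first inequality in (13) yield
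$$\operatorname{dist}[e+tw,E]=o(t)\qquad\text{as }e\to\sigma^*\text{ in }E,\ t\searrow0.$$
So $w$ belongs to the Clarke tangent cone to $E$ at $\sigma^*$, and both tangent cones equal $W$. By [16, Corollary 6.29], $E$ is regular at $\sigma^*$, and $N_E(\sigma^*)$ is the polar cone of $W$. Farkas' lemma gives (9). □

Thus $E$ has the tangent and normal cones predicted by the linearized system, even when $D$ does not. The next theorem shows that both convexity and polyhedrality are needed for a hull to exist in this generality.

**Theorem 3.2.** *For a nonempty closed cone $C\subset\mathbb R^r$, the following statements are equivalent:*

*(a) $C$ is convex and polyhedral.*

*(b) For every $m$ and every $C^\infty$ mapping $G:\mathbb R^m\to\mathbb R^r$ with $G(0)=0$, the function $\operatorname{dist}[G(\cdot),C]$ has a hull at $0$.*

*Proof.* Theorem 3.1 gives (a)⇒(b). Suppose that (a) fails. We first find vectors $v$ and $b^j\to b$ with
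$$b^j\in C,\qquad b+v\in C,\qquad b^j+sv\notin C\quad\forall j,\ \forall s\in[\tfrac12,\tfrac32].\tag{14}$$

If $C$ is not convex, there are $u,u'\in C$ with $u+u'\notin C$. Let $s_0<1$ be the largest $s\in[0,1]$ with $u+su'\in C$, and put $v:=u+s_0u'$. Then $v+\varepsilon u'\notin C$ for $0<\varepsilon\le1-s_0$. Since $C$ is a cone, (14) holds with $b^j:=(1-s_0)u'/(2j)$ and $b:=0$.

If $C$ is convex but not polyhedral, let $C_0$ be its intersection with the orthogonal complement of its lineality space. This pointed closed cone is generated by its extreme rays, so it has infinitely many of them. Choose unit generators $b^j$ of extreme rays with $b^j\to b$ and $b^j\ne b$. Extremality gives $b^j-tb\notin C$ for all $t>0$. Hence (14) holds with $v:=-b/2$.

Next, let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function that is supported in $(\frac12,2)$ and equals $1$ on $[\frac34,\frac54]$. Put $t_k:=4^{-k}$ and $\tau_k:=\exp(-1/t_k)$, and let $j(k)$ take each positive integer value infinitely often. Define
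$$G(\sigma_1,\sigma_2):=\sigma_1v+\sum_k\tau_k\,\chi(\sigma_2/t_k)\,b^{j(k)}.$$
The summands have disjoint supports, and $\tau_k$ decays faster than every power of $t_k$. So $G$ is $C^\infty$ and $G(0)=0$.

Let $f:=\operatorname{dist}[G(\cdot),C]$. Fix $j$, and consider the points $\sigma^k:=(\tau_k,t_k)$ with $j(k)=j$. For $w$ in a bounded set and $k$ large,
$$f(\sigma^k+\tau_kw)=\tau_k\operatorname{dist}[b^j+(1+w_1)v,C].$$
It follows that $d(\sigma^k)=\theta_j\tau_k$ for large $k$, where
$$\theta_j:=\min\{|s|\mid b^j+(1+s)v\in C\}\in(\tfrac12,1].$$
Consequently,
$$g_j(w):=\theta_j^{-1}\operatorname{dist}[b^j+(1+\theta_jw_1)v,C]$$
is a tangent function. It has no zero in the open unit ball, while $g_j(0)\le2\|b^j-b\|\to0$. By Theorem 2.4, there is no hull. □

## 4. Error Bounds for Nonsmooth Composite Equations

We return to (1). Two closed sets $A_1,A_2$ are *subtransversal* at a common point if, for some $c>0$,
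$$\operatorname{dist}[u,A_1\cap A_2]\le c\,(\operatorname{dist}[u,A_1]+\operatorname{dist}[u,A_2])$$
for all $u$ near that point. A set-valued mapping $\Sigma$ with $0\in\Sigma(x^*)$ is *metrically subregular* at $x^*$ for $0$ if $\operatorname{dist}[x,\Sigma^{-1}(0)]\le c\operatorname{dist}[0,\Sigma(x)]$ near $x^*$ for some $c>0$.

Let $x^*$ solve (1). We use the notation of Section 2 with $f:=\|\Phi\|$ and $\sigma^*:=H(x^*)$, so that $D=\Phi^{-1}(0)$. As in [1], put
$$\Upsilon(x,\sigma):=(H(x)-\sigma,\Phi(\sigma)),\qquad\mathscr F(x,\sigma):=H(x)-\sigma.$$
For an enlargement $E$, let $\Sigma_E(x):=H(x)-E$ for $x\in X$, and $\Sigma_E(x):=\varnothing$ otherwise. Finally, put
$$\Gamma:=\{(x,H(x))\mid x\in X\},\qquad S_E:=X\cap H^{-1}(E),\qquad S:=S_D.$$

**Theorem 4.1.** *Let $H$ and $\Phi$ be locally Lipschitz continuous, let $X$ be closed, and let $x^*$ solve (1). For an enlargement $E$, consider the following statements:*

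*(a) $\|\Phi\circ H\|$ provides a local $X$-error bound at $x^*$.*

*(b) $\|\Upsilon\|$ provides a local $(X\times\mathbb R^m)$-error bound at $(x^*,\sigma^*)$.*

*(c$_E$) $\|\mathscr F\|$ provides a local $(X\times E)$-error bound at $(x^*,\sigma^*)$.*

*(d$_E$) $\Sigma_E$ is metrically subregular at $x^*$ for $0$.*

*(e$_E$) The sets $\Gamma$ and $\mathbb R^p\times E$ are subtransversal at $(x^*,\sigma^*)$.*

*(n$_E$) Every $x\in X$ near $x^*$ with $H(x)\in E$ solves (1).*

*Then (a)⇔(b)⇒(d$_D$) and (c$_E$)⇔(d$_E$)⇔(e$_E$). Moreover:*

*(i) Statement (a) holds if and only if (e$_E$) and (n$_E$) hold with $E=E_\kappa$ for some $\kappa>0$. In this case they hold for every $\kappa>cL$, where $c$ is a constant in (a) and $L$ is a Lipschitz constant of $H$ near $x^*$.*

*(ii) If $E$ is a hull for $\|\Phi\|$ at $\sigma^*$, then (a) holds if and only if (e$_E$) and (n$_E$) hold.*

*(iii) Conversely, fix $\Phi$, $\sigma^*$ and an enlargement $E$. If the equivalence in (ii) is valid for all $H$, $X$ and $x^*$ as above with $H(x^*)=\sigma^*$, then $E$ is a hull. Hence such an enlargement exists if and only if $\|\Phi\|$ satisfies Theorem 2.4(b).*

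*Proof.* The first group of assertions is obtained as in [1]. We give the argument because of the constraint set $X$. Put $M_E:=\Gamma\cap(\mathbb R^p\times E)$. For $(x,\sigma)$ near $(x^*,\sigma^*)$,
$$\operatorname{dist}[x,S_E]\le\operatorname{dist}[(x,\sigma),M_E]\le(1+L)\operatorname{dist}[x,S_E]+\|H(x)-\sigma\|.\tag{15}$$

(a)⇔(b): For "⇒", combine (15) for $E=D$ with $f(H(x))\le f(\sigma)+\ell\|H(x)-\sigma\|$. For "⇐", take $\sigma=H(x)$.

(d$_E$)⇒(c$_E$): Use (15) and $\operatorname{dist}[H(x),E]\le\|H(x)-\sigma\|$ for $\sigma\in E$.

(c$_E$)⇒(e$_E$): For $u$ near $(x^*,\sigma^*)$, take nearest points $(x,H(x))\in\Gamma$ and $(x',\sigma)\in\mathbb R^p\times E$. Let $\Delta$ be the sum of their distances to $u$. Then $\|u-(x,\sigma)\|\le\Delta$ and $\|H(x)-\sigma\|\le\Delta$. Applying (c$_E$) at $(x,\sigma)$ bounds $\operatorname{dist}[u,M_E]$ by a fixed multiple of $\Delta$.

(e$_E$)⇒(d$_E$): Take $u=(x,H(x))$ with $x\in X$, and use (15).

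(a)⇒(d$_D$): Use $f\le\ell d$.

The closed sets $S$ and $S_E$ contain $x^*$, and $S\subset S_E$ near $x^*$. Hence (d$_E$) and (n$_E$) together are equivalent to the existence of $c'>0$ with
$$\operatorname{dist}[x,S]\le c'\operatorname{dist}[H(x),E]\qquad\text{for all }x\in X\text{ near }x^*.\tag{16}$$
We will also use
$$d(H(x))\le L\operatorname{dist}[x,S]\qquad\text{for all }x\text{ near }x^*.\tag{17}$$

(i) If (16) holds for $E=E_\kappa$, then Lemma 2.1 gives (a) with constant $c'\kappa$.

Conversely, assume (a) with constant $c$, and let $\kappa>cL$. For $x\in X$ near $x^*$, choose $e\in E_\kappa$ nearest to $H(x)$, and put $t:=\|H(x)-e\|$. The point $e$ is near $\sigma^*$. By Lemma 2.1 and (17),
$$f(H(x))\le\ell t+\frac{d(e)}\kappa\le\Big(\ell+\frac1\kappa\Big)t+\frac L\kappa\operatorname{dist}[x,S].$$
Inserting this into (a), we obtain
$$\Big(1-\frac{cL}\kappa\Big)\operatorname{dist}[x,S]\le c\Big(\ell+\frac1\kappa\Big)\operatorname{dist}[H(x),E_\kappa],$$
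which is (16).

(ii) Let $\varphi$ be either $f$ or $\operatorname{dist}[\cdot,E]$. Near $\sigma^*$, it is bounded by a multiple of $d$. In view of (17), an estimate $\operatorname{dist}[x,S]\le c'\varphi(H(x))$ holds on $X$ near $x^*$ if and only if (d$_D$) holds and
$$\text{no sequence }x^k\to x^*\text{ in }X\setminus S\text{ satisfies }\varphi(H(x^k))=o\big(d(H(x^k))\big).\tag{18}$$
If $E$ is a hull, then (18) is the same condition for both choices of $\varphi$. Thus (a) is equivalent to (16).

(iii) Suppose that $E$ is not a hull. After passing to a subsequence, we find $\sigma^k\to\sigma^*$ outside $D$ such that one of the quotients
$$f(\sigma^k)/d(\sigma^k),\qquad\operatorname{dist}[\sigma^k,E]/d(\sigma^k)$$
tends to zero, while the other is bounded away from zero. Let $H$ be the identity, $x^*:=\sigma^*$, and $X:=D\cup\{\sigma^k\mid k\in\mathbb N\}$. Then $X$ is closed and $S=D$. Exactly one of (a) and (16) holds, so the equivalence in (ii) fails. The final assertion follows from (ii) and Theorem 2.4. □

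The choice $X=\mathbb R^p$, $E=D$ recovers [1, Theorem 4.1]. Indeed, (n$_D$) always holds, and the additional assumption in that theorem says precisely that $D$ is a hull. By Proposition 2.5 and Theorem 3.1, part (ii) also covers all $C^1$ outer mappings, all $C^1$ systems of equations and inequalities, and blockwise combinations of these with the outer mappings allowed in [1].

One could also meet the assumption of [1] by moving the degenerate part of $\Phi$ into the inner mapping. The degeneracy then remains in the subtransversality condition. The hull (8) transfers it to the set-theoretic condition (n$_E$), and subtransversality can be checked by a standard criterion.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $X=\mathbb R^p$, and let $f=\|\Phi\|$ satisfy the assumptions of Theorem 3.1. Suppose that*
$$\lambda\in N_C(G(\sigma^*)),\quad0\in\partial(\lambda^\top JH)(x^*)\quad\Longrightarrow\quad J^\top\lambda=0.\tag{19}$$
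*Then $\|\Phi\circ H\|$ provides a local error bound at $x^*$ if and only if every $x$ near $x^*$ satisfying*
$$J^\top\big(G(H(x))-P_C(G(H(x)))\big)=0\tag{20}$$
*solves (1). The "only if" part holds without (19).*

*Proof.* Let $E$ be the hull (8). The condition on the solutions of (20) is (n$_E$). By Theorem 4.1(ii), it remains to derive (e$_E$) from (19).

Two closed sets $A_1,A_2$ are subtransversal at a common point $u^*$ if $N_{A_1}(u^*)\cap(-N_{A_2}(u^*))=\{0\}$; see [1, Proposition 2.2]. At $u^*=(x^*,\sigma^*)$, the scalarization formula [16, Proposition 9.24] and (9) give
$$N_\Gamma(u^*)=\{(\xi,-v)\mid\xi\in\partial(v^\top H)(x^*)\},\qquad N_{\mathbb R^p\times E}(u^*)=\{0\}\times J^\top N_C(G(\sigma^*)).$$
So this normal qualification condition is exactly (19). □

If $\|\Phi\|$ provides an error bound, then (5) forces $E=D$ near $\sigma^*$. For strictly differentiable $H$, condition (19) is then the sufficient condition of [1, Proposition 4.4]. In general, (19) allows nonzero multipliers $\lambda$, provided they are annihilated by $J^\top$. It holds automatically when $H$ is the identity.

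**Example 4.3.** Let $G(\sigma):=(\sigma_1,\sigma_2\sigma_3-\sigma_1)$, $C:=\mathbb R^2_-$, $\Phi:=\max\{0,G\}$ and $\sigma^*:=0$. Then
$$D=\{\sigma\mid\sigma_2\sigma_3\le\sigma_1\le0\},\qquad E=D\cup\{\sigma\mid2\sigma_1=\sigma_2\sigma_3>0\}.$$
These sets differ near $0$, so $\|\Phi\|$ provides no error bound there.

Let $H(x):=(x_1+|x_2|,h_2(x),h_3(x))$ on $\mathbb R^2$, with locally Lipschitz functions $h_2,h_3$ that vanish at $x^*:=0$. Since $J^\top N_C(0)=\mathbb R\times\{0\}\times\{0\}$, condition (19) holds. Hence (a) holds if and only if no $x$ near $0$ satisfies
$$2(x_1+|x_2|)=h_2(x)h_3(x)>0.$$
Thus (a) holds for $h_2=x_2$, $h_3=-x_2$, and it fails for $h_2=h_3=x_2$. Moving $G$ into the inner mapping would violate the normal qualification condition in both cases, because of the multiplier $\lambda=(1,1)$. □

The proof of Theorem 4.1(iii) uses the freedom to choose $X$, and we do not claim that converse when only $X=\mathbb R^p$ is admitted. The next example shows that, even for $X=\mathbb R^p$, the family in part (i) cannot in general be replaced by one set.

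**Example 4.4.** Let $\Phi(\sigma):=\min\{\sigma_1,\sigma_2^2\}$ and $\sigma^*:=0$. Suppose that some enlargement $E$ makes (a) equivalent to (16) for all locally Lipschitz $H:\mathbb R^2\to\mathbb R^2$ with $H(0)=0$, where $X=\mathbb R^2$ and $x^*=0$. For a locally Lipschitz function $\theta\ge0$ with $\theta(0)=0$, put
$$H(x):=(\max\{0,\theta(x_2)-|x_1|\},\,x_2).$$
Then $S=H_1^{-1}(0)$ and $\operatorname{dist}[x,S]\le H_1(x)$.

For $\theta(t)=jt^2$ with an integer $j\ge1$, we have $\Phi(H(x))\ge H_1(x)/j$. So (a) holds, and therefore (n$_E$) holds. Consequently, for some $r_j>0$, the set $E$ contains no point $\sigma$ with $0<\sigma_1\le j\sigma_2^2$ and $|\sigma_2|\le r_j$.

Now put $t_0:=1$ and $t_j:=\frac14\min\{r_{8j},1/j,t_{j-1}\}$, and take the $1$-Lipschitz function
$$\theta(t):=\sum_{j\ge1}\max\{0,\,jt_j^2-|t-t_j|\}.$$
If $x\notin S$, then $0<H_1(x)\le jt_j^2\le t_j/4$ and $|x_2-t_j|\le t_j/4$ for some $j$. Every $\sigma$ with $\|\sigma-H(x)\|<H_1(x)$ then satisfies
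$$t_j/2\le\sigma_2\le r_{8j},\qquad0<\sigma_1\le2jt_j^2\le8j\sigma_2^2,$$
and so lies outside $E$. Hence $\operatorname{dist}[H(x),E]\ge H_1(x)$, and (16) holds.

However, at $x=(0,t_j)$ we have $\Phi(H(x))=t_j^2$, while $\operatorname{dist}[x,S]\ge jt_j^2/\sqrt2$ because $H_1$ is $\sqrt2$-Lipschitz. So (a) fails, a contradiction. □

The last inner mapping is not semialgebraic. For semialgebraic data, a single set always closes the gap between (a) and (e$_D$).

**Proposition 4.5.** *In the setting of Theorem 4.1, let $H$, $\Phi$ and $X$ be semialgebraic, and put*
$$E:=\{\sigma^*\}\cup\big\{\sigma\ne\sigma^*\ \big|\ \|\Phi(\sigma)\|\cdot\big|\log\|\sigma-\sigma^*\|\big|\le d(\sigma)\big\}.$$
*Then (a) holds if and only if (e$_D$) and (n$_E$) hold.*

*Proof.* By the proof of Theorem 4.1(ii), it suffices to show that (18) for $\varphi=f$ is equivalent to (n$_E$). It implies (n$_E$) because $E$ satisfies (5).

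Suppose that (18) fails. Then $(x^*,0)$ lies in the closure of the semialgebraic set
$$\{(x,s)\mid x\in X\setminus S,\ s=f(H(x))/d(H(x))\}.$$
The curve selection lemma [17] provides a semialgebraic arc $(x(t),s(t))$ in this set that tends to $(x^*,0)$ as $t\searrow0$. A positive semialgebraic function of $t$ is asymptotic to a positive multiple of a rational power of $t$. Hence there are $\mu,\nu>0$ with $s(t)\le t^\mu$ and $t^\nu\le\|H(x(t))-\sigma^*\|<1$ for small $t$. It follows that $H(x(t))\in E\setminus D$ for small $t$, so (n$_E$) fails. □

## 5. Applications

### 5.1. The Duality Gap Residual over Convex Cones

Let $K\subset\mathbb R^n$ be a nonempty closed convex cone with polar cone $K^\circ$, and let $\alpha,\beta:\mathbb R^p\to\mathbb R^n$ be locally Lipschitz continuous. The complementarity system
$$\alpha(x)\in K,\qquad\beta(x)\in K^\circ,\qquad\alpha(x)^\top\beta(x)=0\tag{21}$$
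has the form (1) with $X=\mathbb R^p$, $H=(\alpha,\beta)$ and the outer mapping
$$\Phi_{\rm gap}(a,b):=\big(a-P_K(a),\ b-P_{K^\circ}(b),\ a^\top b\big).$$
The results of [1, Section 5] do not cover this residual. For $K=\mathbb R_-$ and $t>0$, its norm at $(-t,t)$ is $t^2$, while the distance to its zero set is $t$.

**Theorem 5.1.** *Let $x^*$ solve (21), and put $(a^*,b^*):=H(x^*)$. Assume one of the following.*

*(A) $K$ is polyhedral or $a^*=b^*=0$, and*
$$E:=(K\cap\{b^*\}^\perp)\times(K^\circ\cap\{a^*\}^\perp).$$

*(B) $K$ is the cone of positive semidefinite symmetric $\nu\times\nu$ matrices with the trace inner product, $\operatorname{rank}a^*+\operatorname{rank}b^*=\nu$, and*
$$E:=\{(a,b)\mid\operatorname{rank}a\le\operatorname{rank}a^*,\ \operatorname{rank}b\le\operatorname{rank}b^*\}.$$

*Then $E$ is a hull for $\|\Phi_{\rm gap}\|$ at $(a^*,b^*)$. Moreover, $\|\Phi_{\rm gap}\circ H\|$ provides a local error bound at $x^*$ if and only if $H(\cdot)-E$ is metrically subregular at $x^*$ for $0$, and $\alpha(x)^\top\beta(x)=0$ for all $x$ near $x^*$ with $H(x)\in E$.*

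*Proof.* In both cases, $E\subset K\times K^\circ$ near $\sigma^*=(a^*,b^*)$. By Lemma 2.3 and Theorem 4.1(ii), it suffices to verify (4) and (5) for $f=\|\Phi_{\rm gap}\|$. Projection onto $K\times K^\circ$ moves a point $\sigma$ by at most $f(\sigma)$, and $f$ is locally Lipschitz. So (4) only needs to be checked on $K\times K^\circ$, where $f(a,b)=|a^\top b|$.

(A) If $a^*=b^*=0$, then $E=K\times K^\circ$ and (4) is immediate. If $K$ is polyhedral and $(a,b)\in K\times K^\circ$ is near $\sigma^*$, then $a-a^*/2\in K$ and $b-b^*/2\in K^\circ$. The inner product of these two vectors is nonpositive. Since $a^\top b^*\le0$, $b^\top a^*\le0$ and $(a^*)^\top b^*=0$, we obtain
$$|a^\top b^*|+|b^\top a^*|\le2|a^\top b|.$$
Hoffman's lemma now gives (4).

In either situation, $D\subset E$ near $\sigma^*$, and
$$a^\top b=(a-a^*)^\top(b-b^*)\qquad\forall(a,b)\in E.\tag{22}$$
The right-hand side vanishes on $D$ near $\sigma^*$, and its Lipschitz constant on $\sigma^*+\varepsilon\mathbb B$ is at most $\varepsilon$. This proves (5).

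(B) Let $\rho:=\operatorname{rank}a^*$, and let $(a,b)\in K\times K^\circ$ be near $\sigma^*$. Denote the eigenvalues of $a$ by $\lambda_1\ge\dots\ge\lambda_\nu$, and those of $-b$ by $\mu_1\le\dots\le\mu_\nu$. The numbers $\lambda_i$ for $i\le\rho$ and $\mu_i$ for $i>\rho$ are bounded below by a fixed $\eta>0$. The trace inequality for oppositely ordered eigenvalues gives
$$|a^\top b|\ge\sum_i\lambda_i\mu_i\ge\eta\Big(\sum_{i\le\rho}\mu_i+\sum_{i>\rho}\lambda_i\Big).$$
Replacing the eigenvalues in the last bracket by zero produces a point of $E$. This proves (4).

Near $\sigma^*$, the set $E$ is a smooth manifold containing $D$. On this manifold, the smooth function $a^\top b$ is nonpositive and vanishes on $D$. Its differential along $E$ therefore vanishes on $D$. Taylor's formula in a chart gives $f=O(d^2)$ on $E$ near $\sigma^*$, and (5) follows. □

### 5.2. Piecewise Affine Complementarity Systems

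For $K=\mathbb R^n_-$ and piecewise affine data, the criterion involves only directional derivatives at $x^*$. Put
$$I_0:=\{i\mid\alpha_i(x^*)=\beta_i(x^*)=0\},\quad I_1:=\{i\mid\alpha_i(x^*)<0\},\quad I_2:=\{i\mid\beta_i(x^*)>0\}.$$

**Corollary 5.2.** *Let $K=\mathbb R^n_-$, let $\alpha,\beta$ be continuous and piecewise affine, and let $x^*$ solve (21). Then $\|\Phi_{\rm gap}\circ H\|$ provides a local error bound at $x^*$ if and only if $\alpha'(x^*;w)^\top\beta'(x^*;w)=0$ for every $w$ satisfying*
$$\alpha_i'(x^*;w)\le0\le\beta_i'(x^*;w)\ \ (i\in I_0),\qquad\beta_i'(x^*;w)=0\ \ (i\in I_1),\qquad\alpha_i'(x^*;w)=0\ \ (i\in I_2).$$

*Proof.* Let $E$ be as in Theorem 5.1(A). The graph of $H(\cdot)-E$ is a finite union of convex polyhedra. By Robinson's theorem [18], such a mapping is metrically subregular at every point of its graph.

For small $w$, we have $H(x^*+w)=\sigma^*+H'(x^*;w)$, and this point lies in $E$ exactly when the displayed conditions hold. The assertion follows from Theorem 5.1, identity (22), and the positive homogeneity of $H'(x^*;\cdot)$. □

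For monotone linear complementarity problems, Mangasarian [19] and Ferris and Mangasarian [20] tied global error bounds of this kind to the existence of a nondegenerate solution. Corollary 5.2 is local, but it needs neither monotonicity nor differentiability.
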